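# When can a robot be built to forget? Decidability of privacy against memory inspection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a robot can be given a finite, deterministically updated memory, of any size, whose contents obey a stipulation on what they reveal. The setting is the p-graph model of Zhang, Shell and O'Kane, with an observer who knows the design, has no clock, and inspects the memory $k$ times. We settle decidability, for every $k$, of three design problems: finding a filter, finding a plan with a filter, and finding a plan whose own state is inspected. With one inspection, and when plans need only keep the goal reachable, all three are decidable in exponential space. Doubly exponentially many states suffice and are sometimes needed. If plans must finish within some finite time bound, both planning problems are undecidable. In particular, no algorithm decides whether a robot in a finite, fully observed world can be sure of reaching its goal without its memory ever revealing one given secret. For each $k\ge2$, all the problems are undecidable. The decision procedure rests on a singly exponential bound for the order of vanishing of integrals of rational functions.

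## 1 Introduction

Household robots get repaired, resold and stolen, and each time somebody new can read what they have stored. A robot that kept its whole history betrays its owner, while one that kept nothing cannot do its job. The designer needs a memory between these extremes, and first needs to know whether there is one.

Zhang, Shell and O'Kane [1] provide a language for this question. A filter consumes the robot's actions and observations, each filter state determines a set of possible world states, and a formula stipulates which sets are acceptable. Their algorithms seek a plan and a disclosure policy, with the filter given. Here the filter is an unknown.

Consider a care robot that waits, tick after tick, until it detects a fall, detects a missed dose, or runs a self-test. Its record must distinguish a fall from a missed dose. Both events must also stay deniable, meaning that a self-test could have produced the same record. Storing the history fails. So does storing any function of the world state, since the self-test state cannot be grouped with both alarms. Yet a solution exists: count ticks modulo two, file even-time self-tests with falls, and file odd-time self-tests with missed doses. To reveal less, this robot has to remember something irrelevant to the world.

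The difficulty is that each innocent history leads to a single memory state, so it provides cover only there. Cover is a resource that must be produced and shared out, and no limit is apparent on the memory this may take.

### 1.1 Contributions and itinerary

We prove the following classification. A *live* plan always keeps the goal reachable. A *bounded* plan also has some bound, not prescribed in advance, on the length of its executions.

| What is sought | One inspection | Any fixed $k\ge2$ |
|---|---|---|
| A filter | decidable | undecidable |
| A live plan and a filter | decidable | undecidable |
| A live plan, itself inspected | decidable | undecidable |
| A bounded plan and a filter | undecidable | undecidable |
| A bounded plan, itself inspected | undecidable, even for one secret | undecidable |

Section 3 gives the definitions. Section 4 proves the decidable cases and shows that the number of states needed is doubly exponential in the worst case. Section 5 treats bounded plans, which are the solution concept of [1], and Section 6 treats repeated inspection.

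## 2 Related work

Robots that protect privacy through ignorance were studied by O'Kane [4]. The closest earlier problem is that of O'Kane and Shell [5], who coarsen a *given* filter to meet distinguishability and indistinguishability constraints, and prove this NP-hard. That search space is finite, and the example above shows that coarsening can miss solutions. We take p-graphs from [3] and estimates and stipulations from [1,2]. Intrusions into memory, single or repeated, are the subject of pan-privacy [6], which concerns randomized streaming algorithms. In opacity control [7] and synthesis with privacy [8], the observer instead follows a stream of events.

Section 4 imposes many connectivity requirements on one finite structure. The same difficulty arises in two-variable logic with trees [9] or with many successor relations [10]. Section 5 uses well-foundedness to force algebraic identities, in the spirit of Bonatti and Peron [11].

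Several of our tools are borrowed. Cancelling cycles by signs comes from proofs of the matrix-tree theorem [12] and from the supersymmetric treatment of self-avoiding walks [13]. We derive a differential equation by Lipshitz's dimension count [14] and a device of Wegschaider [15]; see also [16]. Bounding multiplicities by a Wronskian follows Mardešić [17]. Batenkov and Binyamini [18] bound the index of the first nonzero moment of a polynomial in one variable, and Theorem 1 is a bound of that type in many variables.

## 3 The model: worlds, robots and inspections

### 3.1 P-graphs and plans

**Definition 1 (p-graph).** A *p-graph* $G$ is a finite directed bipartite graph with an initial vertex. Edges leaving *action vertices* bear actions, and edges leaving *observation vertices* bear observations. Both are called *events*. The *executions* $\mathcal L(G)$ are the event sequences that can be traced from the initial vertex.

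All our p-graphs are state-determined: a vertex $v$ has at most one successor $v\cdot e$ under each event $e$. We extend this notation to sequences. The world is a p-graph $W$ with initial vertex $w_0$ and goal region $V_{\rm goal}$. The history determines the world state, so the world is fully observed.

**Definition 2 (live and bounded plans).** A *plan* is a p-graph $P$ with a set $V_{\rm term}$ of vertices at which it may stop. It is *live* if, whenever a joint execution $s\in\mathcal L(P)\cap\mathcal L(W)$ reaches $p$ in $P$ and $w$ in $W$:

1. every action offered at $p$ is available at $w$;
2. every observation possible at $w$ has an edge at $p$;
3. $p\in V_{\rm term}$ implies $w\in V_{\rm goal}$;
4. some joint execution equal to or extending $s$ reaches $V_{\rm term}$.

A live plan is *bounded* if its joint executions have bounded length.

Bounded plans are the solutions of [1]. Live plans correspond to strong cyclic plans [19].

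### 3.2 Filters, estimates and stipulations

A *label map* $h$ sends events to symbols, keeping actions apart from observations. A *filter* is a p-graph $I$, with initial vertex $q_0$, on which $h(s)$ can be traced for every joint execution $s$. The observer knows $W$, $P$, $h$ and $I$. It sees the filter's vertex at $k$ moments, and knows their order but not when they occurred.

**Definition 3 (estimate).** For filter vertices $q_1,\dots,q_k$, the *estimate* $\mathcal W(q_1,\dots,q_k)$ consists of the vertices $w_0\cdot s$, where $s$ is a joint execution with prefixes $s_1\preceq\dots\preceq s_k=s$ such that $q_0\cdot h(s_i)=q_i$ for all $i$.

For $k=1$ this is the estimate of [1] when the plan is divulged. Prefixes may coincide, so $\mathcal W(q,\dots,q)=\mathcal W(q)$.

A *stipulation* $\Phi$ is a propositional formula with one symbol per world vertex. On an estimate, a symbol is true when its vertex belongs to the estimate. The stipulation *holds under $k$ inspections* if every nonempty $\mathcal W(q_1,\dots,q_k)$ satisfies it. To *keep the secret* $S\subseteq V(W)$ is to satisfy the single clause $\bigvee_{w\notin S}w$.

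### 3.3 The SEEK problems

> **Problems:** SEEK-FILTER, SEEK-PAIR and SEEK-SELF, for a fixed $k$.
>
> *Input:* A world $W$, a goal region, a label map $h$ and a stipulation $\Phi$.
>
> *Output:* Whether $\Phi$ can be made to hold under $k$ inspections by choosing
> - (FILTER) a filter $I$, where $P=W$ and the goal is ignored;
> - (PAIR) a plan $P$ and a filter $I$;
> - (SELF) a plan $P$, where $I=P$ and $h$ is the identity.

The last two problems each have a live and a bounded version. A predetermined plan is handled in SEEK-FILTER by taking its product with the world.

Some of our constructions use *passive* worlds, described by *states* and *moves* $v\xrightarrow{y}v'$. Each state is an action vertex with the single action `wait`. This leads to the state's own observation vertex, from which the moves leave as observations. We describe filters for these worlds in the same way, omit `wait` from the notation, and take $h$ to be the identity.

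**Lemma 1.** On passive worlds, with stipulations that are true when all symbols are false, SEEK-FILTER reduces to live SEEK-PAIR and to live SEEK-SELF. The inspected graph of any solution gives a filter for the original instance that is no larger.

*Proof.* From every observation vertex, add an observation `exit` leading to a new dead-end vertex, the only goal. A live plan must always offer `wait` before the goal, so it permits every execution. The estimates are therefore the old ones, apart from the new vertex, which no stipulation mentions. Conversely, a filter becomes a live plan when `exit` is sent to a new terminal vertex. ∎

## 4 Searching for a memory that withstands one inspection

In this section $k=1$ and plans are live. We recast solutions as assemblies of tiles, count assemblies by the Taylor coefficients of an integral, and bound the position of the first nonzero coefficient.

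### 4.1 From solutions to assemblies

An *annotation* is a pair $(B,A)$. Here $B$ is a nonempty set of world vertices, all of one type, that satisfies $\Phi$, and $A$ is a set of edges $(w,e)$ leaving $B$. We require $A$ to contain all such edges if $B$ consists of observation vertices or the problem is FILTER. For SELF, when $B$ consists of action vertices, we require $A=B\times U'$ for some set $U'$ of actions.

Which elements $w\in B$ are *final* depends on the problem. For FILTER all are. For PAIR, $w$ is final if $w\in V_{\rm goal}$. For SELF, $w$ is final if $B\subseteq V_{\rm goal}$.

**Definition 4 (certificate).** A *certificate* is a p-graph with an annotation $(B_q,A_q)$ at each vertex $q$, such that:

1. $w_0\in B_{q_0}$, the symbols leaving $q$ are the $h(e)$ with $(w,e)\in A_q$, and $w\cdot e\in B_{q\cdot h(e)}$ for each such edge;
2. in the graph $\Pi$ with nodes $(w,q)$ for $w\in B_q$, and arcs $(w,q)\to(w\cdot e,q\cdot h(e))$ for $(w,e)\in A_q$, every node is reachable from $(w_0,q_0)$ and can reach a final node.

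**Lemma 2.** An instance is solvable if and only if it has a certificate. A certificate with $n$ vertices gives a solution whose graphs have at most $n|V(W)|$ vertices.

*Proof.* Given a solution, delete the unused vertices and edges of the filter. Let $B_q=\mathcal W(q)$, and let $A_q$ contain the world edges that joint executions take while the filter is at $q$. Every node of $\Pi$ is reachable by construction, and reaches a final node by liveness (trivially, for FILTER).

Given a certificate, use it as the filter. For PAIR, take $\Pi$ as the plan, with the final nodes terminal. For SELF, make $q$ terminal when $B_q\subseteq V_{\rm goal}$. The requirements on $A_q$ and condition 2 give liveness. Condition 1 gives $\mathcal W(q)\subseteq B_q$, and condition 2 gives equality. ∎

**Definition 5 (tiles and assemblies).** A *tile system* has finitely many *root* tiles and *ordinary* tiles. A tile has a list of *ports*. Each port is a *plug* or a *socket*, and has a *kind*. A kind specifies a list of wires, each *forward* (plug to socket) or *backward*. Every wire end at a port thus either enters or leaves the tile. Each tile has a *routing*, which is a partial function from its entering ends to its leaving ends.

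An *assembly* consists of a root tile, a sequence of $n$ ordinary tiles (repeats allowed), and a kind-preserving bijection from their plugs to their sockets. Routing an entering end, and then following the wire, defines a partial function $f$ on entering ends. The assembly is *acyclic* if $f$ has no cycle.

**Lemma 3.** From an instance of size $a$ one can construct a system of $2^{\mathrm{poly}(a)}$ tiles, each with $\mathrm{poly}(a)$ ports and wires, that has an acyclic assembly exactly when the instance has a certificate. An acyclic assembly with $n$ ordinary tiles gives a certificate with at most $n+1$ vertices.

*Proof.* Kinds are pairs $(B,C)$ with $C\subseteq B\subseteq V(W)$ and $B\neq\emptyset$. Such a kind has a forward wire for each element of $B$ and a backward wire for each element of $C$.

A *vertex tile* has an annotation $(B,A)$ and one socket of kind $(B,B)$. Root tiles are vertex tiles with $w_0\in B$ whose socket has kind $(B,B\setminus\{w_0\})$ instead. For each symbol $x$ arising from $A$, a vertex tile has one plug, of some kind $(B_x,C_x)$ with
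$$C_x\subseteq\{w\cdot e:(w,e)\in A,\ h(e)=x\}\subseteq B_x .$$
Its routing is as follows.

- The socket's forward wire $w$ is unrouted if $w$ is final. Otherwise it goes to forward wire $w\cdot e$ of plug $h(e)$, for some $(w,e)\in A$.
- For backward wire $w'$ of plug $x$, choose $(w,e)\in A$ with $h(e)=x$ and $w\cdot e=w'$. Route it to the socket's backward wire $w$. If the tile is a root and $w=w_0$, leave it unrouted.

We include one tile for each way of making these choices. A *merge tile* has sockets $(B,C_1)$ and $(B,C_2)$, with $C_1\cap C_2=\emptyset$, and a plug $(B,C_1\cup C_2)$. It routes each wire to the wire of the same name and direction. A *cap* has only a plug $(B,\emptyset)$.

Given a certificate, choose for each non-initial node of $\Pi$ the last arc of a shortest path from $(w_0,q_0)$. For each non-final node choose the first arc of a shortest path to a final node. These choices determine vertex tiles, where $C_x$ lists the nodes whose chosen incoming arc lies over that filter edge. At each vertex, combine one cap and the incoming plugs by a tree of merge tiles. A cycle of wires would give a cycle of chosen incoming arcs or of chosen outgoing arcs, and there is none.

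Conversely, take an acyclic assembly. Starting at any plug and passing through merge tiles leads to a vertex tile, since otherwise a forward wire would cycle. This defines a p-graph on the vertex tiles that satisfies condition 1. Forward wires trace paths of $\Pi$ and can end only at final nodes. Backward wires trace reversed paths and can end only at $(w_0,q_0)$. All these traces end, so condition 2 holds. ∎

### 4.2 Counting acyclic assemblies

A *marked tile* is a tile with a set of entering ends on which the routing is defined and injective. These ends and their images are *marked*. The *marked kind* of a port is its kind together with its set of marked wires, and is *odd* if that set has odd size. A marked tile is *odd* if it has an odd port, and *even* otherwise.

Let $\sigma\ge2$ bound the number of marked tiles, the number $N$ of marked kinds, and the number of ports on a tile. For a sequence $\theta=(\theta_0,\dots,\theta_n)$ of a root and $n$ ordinary tiles, let $a(\theta)$ count its acyclic assemblies and $p(\theta)$ its plugs.

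Introduce variables $x_\kappa,y_\kappa$ for each marked kind $\kappa$. The *monomial* $\mu(\vartheta)$ of a marked tile $\vartheta$ has a factor $x_\kappa$ for each plug of marked kind $\kappa$, and a factor $y_\kappa$ for each such socket. Define a linear functional by
$$\Lambda(x^\alpha y^\beta)=\begin{cases}\alpha!/(N-1+|\alpha|)!&\text{if }\alpha=\beta,\\0&\text{otherwise.}\end{cases}$$

**Lemma 4.** There are coefficients $\eta(\vartheta)\in\{\pm1\}$ and $\varepsilon(\Omega)\in\{0,\pm1\}$, computable in time polynomial in the descriptions of their arguments, with the following property. Put
$$F=\sum_{\vartheta\text{ even, ordinary}}\eta(\vartheta)\mu(\vartheta),\qquad
\Psi=\sum_\Omega\varepsilon(\Omega)\,\frac{j!\,t^j\prod_{\vartheta\in\Omega}\mu(\vartheta)}{(1-tF)^{j+1}},$$
where $\Omega$ ranges over sets consisting of one marked root and $j\geq0$ odd ordinary marked tiles. Then
$$\Lambda([t^n]\Psi)=\sum_{\theta=(\theta_0,\dots,\theta_n)}\frac{a(\theta)}{(N-1+p(\theta))!}.\tag{1}$$

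*Proof.* The cycles of a partial function are disjoint. The sum of $(-1)^{|\mathcal C|}$ over all sets $\mathcal C$ of cycles of $f$ is $1$ if $f$ is acyclic and $0$ otherwise. Choosing $\mathcal C$ amounts to choosing a set $S$ of entering ends that $f$ permutes. This in turn amounts to marking the tiles so that joined ports have equal marked kinds.

Exchange the order of summation. Fix a marking of $\theta$, with monomial $x^\alpha y^\beta$, and sum
$$(-1)^{|\mathcal C|}=(-1)^{|S|}\operatorname{sgn}(f|_S)$$
over the bijections that preserve marked kinds. There are $\alpha!$ of these if $\alpha=\beta$, and none otherwise.

Exchanging the sockets of two plugs of the same marked kind composes $f|_S$ with one transposition per marked wire. So the sum vanishes unless each odd kind is absent, or occurs on exactly one plug and one socket. In particular, it vanishes if an odd marked tile is repeated. Otherwise let $\Omega$ consist of the root and the odd tiles, and put $\varepsilon(\Omega)=0$ if the condition on odd kinds fails.

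When the condition holds, we claim that every bijection contributes the sign
$$\varepsilon(\Omega)\prod\eta(\vartheta),\tag{2}$$
the product being over the occurrences of even ordinary tiles. Reordering tiles does not change the number of cycles, so put $\Omega$ first, in a fixed order. List the marked ends by tile, then port, then wire. For a bijection $g$ from marked entering ends to marked leaving ends, let $\operatorname{sg}(g)$ be the sign of the rearrangement of this list into $e_1,g(e_1),e_2,g(e_2),\dots$. This does not depend on the order of the $e_i$.

Let $\rho$ be the routing, and let $\chi$ send each marked entering end to the other end of its wire. Then $f|_S=\chi^{-1}\rho$, so $\operatorname{sgn}(f|_S)=\operatorname{sg}(\rho)\operatorname{sg}(\chi)$. The quantity $(-1)^{|S|}\operatorname{sg}(\rho)$ is a product of one sign per marked tile.

To compute $\operatorname{sg}(\chi)$, first move whole ports until each plug is followed by its socket, with the odd pairs in a fixed order. Moving a block of even length costs no sign, so the sign of this step depends only on $\Omega$. Then interleave the ends within each pair. That sign depends only on the pair's marked kind, and we charge it to the tile with the plug. This proves (2) and shows how to compute its factors.

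Finally, the $j$ odd ordinary tiles can be placed among $n$ positions in $n!/(n-j)!$ ways, and
$$[t^n]\frac{j!\,t^j}{(1-tF)^{j+1}}=\frac{n!}{(n-j)!}F^{n-j}\qquad(n\ge j).$$
Every marking of $\theta$ has $|\alpha|=p(\theta)$, so (1) follows. ∎

The functional $\Lambda$ is an integral. Let
$$\Gamma=\{(\xi,\zeta\bar\xi):\ \xi\in\mathbb C^N,\ |\xi|=1,\ \zeta\in\mathbb C,\ |\zeta-1|=\tfrac12\}\subset\mathbb C^{2N}.$$
On $\Gamma$ we have $x\cdot y=\zeta$ and $dx\wedge dy=\zeta^{N-1}d\zeta\wedge\upsilon$. Here $\upsilon$ is a nonzero unitarily invariant form of top degree on the sphere, hence a multiple of its volume form. The mean of $\xi^\alpha\bar\xi^\beta$ over the sphere is $(N-1)!\,\Lambda(x^\alpha y^\beta)$ [20, §1.4]. Taking the residue at $\zeta=1$ gives, for small $t$ and a constant $c_N\ne0$,
$$\sum_n\Lambda([t^n]\Psi)\,t^n=c_N\int_\Gamma\frac{\Psi}{x\cdot y-1}\,dx\wedge dy.\tag{3}$$

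### 4.3 The first nonzero coefficient

**Theorem 1.** Let $G,H\in\mathbb C[t,z_1,\dots,z_m]$ have degree at most $d$, where $d\ge2$ and $m\ge1$. Let $\Gamma\subset\mathbb C^m$ be a compact oriented smooth manifold without boundary, of real dimension $m$, on which $H(0,\cdot)$ has no zero. If
$$u(t)=\int_\Gamma\frac{G}{H}\,dz_1\wedge\dots\wedge dz_m$$
is not identically zero near $0$, then its order of vanishing there is at most $d^{O(m)}$. The implied constant is absolute.

We use four classical facts.

- **(a)** A morphism from a complex algebraic variety to $\mathbb C$ is a locally trivial fibration over the complement of a finite set [21, Cor. 5.1].
- **(b)** Each analytic continuation of such an integral $u$ grows at most polynomially in sectors at each point of the Riemann sphere [22].
- **(c)** Eliminating one block of $b$ real quantifiers from a formula of degree $D\geq2$ yields polynomials of degree $D^{O(b)}$ [23, Thm. 14.16].
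- **(d)** Compact semialgebraic sets have semialgebraic triangulations, and a semialgebraic family indexed by $s>0$ is semialgebraically trivial for small $s$ [23]. In a semialgebraic family of sets of dimension at most $m$, the $m$-volume inside a ball of radius $R$ is uniformly $O(R^m)$ [24].

*Proof.* **A differential equation.** Put $M=(m+2)(d+1)^{m+1}$. There are $\binom{M+m+2}{m+2}$ operators $\partial_z^\gamma t^i\partial_t^j$ with $|\gamma|+i+j\le M$. Each sends $G/H$ to a polynomial of degree less than $(d+1)(M+1)$, divided by $H^{M+1}$. Such polynomials form a space of dimension at most
$$(d+1)^{m+1}\binom{M+m+1}{m+1}<\binom{M+m+2}{m+2}.$$
So some nonzero combination $\sum_\gamma\partial_z^\gamma L_\gamma(t,\partial_t)$ annihilates $G/H$.

Choose $\gamma$ componentwise minimal with $L_\gamma\ne0$. Multiply the identity by $z^\gamma$ and integrate by parts over $\Gamma$. All other terms vanish, leaving $L_\gamma u=0$.

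Let $\Sigma$ consist of $0$, $\infty$ and the zeros of the leading coefficient of $L_\gamma$. Then $|\Sigma|\le M+2$, the function $u$ continues along every path avoiding $\Sigma$, and its branches span a space of dimension $r\le M$.

**Growth along a ray.** Fix $p\in\Sigma$. For small $s>0$ put $t=p+s$ and $H_s=H(t,\cdot)$. If $p=\infty$, put $t=1/s$ and $H_s=s^dH(t,\cdot)$ instead. We claim that every branch $v$ satisfies
$$|v^{(j)}(t)|=O(s^{-K'})\quad(0\le j\le M),\qquad K'=d^{O(m)}.\tag{4}$$
Multiplicative constants may depend on all the data; only the exponent matters.

By (a), $v(t)$ is the integral of the same form over a homology class of $U_s=\{H_s\ne0\}$ that varies continuously with $s$. We seek a cycle in this class that stays away from the poles and from infinity. Define
$$\varphi_s(z)=\frac{|H_s(z)|^2}{(1+|z|^2)^{d+1}}=O\!\left(\frac1{1+|z|^2}\right).$$
The pairs $(s,c)$ for which $c$ is a critical value of $\varphi_s$ are defined by a formula of degree $O(d)$ with $2m$ existential quantifiers. By Sard's theorem they form a set with empty interior. By (c), this set lies in the zero sets of finitely many nonzero polynomials of degree less than some $K=d^{O(m)}$.

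Write any one of these polynomials as $c^i(Q_0(s)+cQ_1(s,c))$ with $Q_0\neq0$. Since $\deg Q_0<K$, it has no zero with $0<c\le s^K$ once $s$ is small. Thus the proper map $\varphi_s:U_s\to(0,\infty)$ has no critical value in $(0,s^K]$. Its gradient flow gives a deformation retraction of $U_s$ onto the compact set $Z_s=\{\varphi_s\ge s^K\}$.

By (d), we can represent the class by a semialgebraic cycle in one $Z_s$ and transport it by a semialgebraic trivialization. The transported cycles vary continuously, so they represent the required class for all small $s$. On them $|z|=O(s^{-K})$ and $|H|\ge s^K$, and their volume is $O(s^{-mK})$. Also $\partial_t^j(G/H)$ is a polynomial of degree at most $(j+1)d$, divided by $H^{j+1}$. This proves (4) with $K'=K((M+1)(d+1)+m)$.

**The Wronskian.** Choose a basis of branches that includes $u$, and let $\Delta\not\equiv0$ be its Wronskian. Continuation around a loop multiplies $\Delta$ by a nonzero constant. By (b), near each $p\in\Sigma$ it therefore equals $\tau^{e_p}$ times a nonvanishing holomorphic function, where $\tau$ is the local coordinate. So $d\Delta/\Delta$ is a rational form. Its residues are the $e_p$ and, at zeros of $\Delta$ outside $\Sigma$, positive integers. Hence $\sum_{p\in\Sigma}\operatorname{Re}e_p\le0$.

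By (4), $\operatorname{Re}e_p\ge-rK'$ for each $p$. If $u$ vanishes to order $\nu$, its column of the Wronskian is $O(s^{\nu-r})$ at $0$, so $\operatorname{Re}e_0\ge\nu-r-rK'$. Summing gives $\nu\le r+(M+2)rK'=d^{O(m)}$. ∎

### 4.4 The decision procedure and the size of solutions

**Theorem 2.** With one inspection, SEEK-FILTER, live SEEK-PAIR and live SEEK-SELF are decidable in exponential space. A solvable instance of size $a$ has a solution with at most $2^{2^{\mathrm{poly}(a)}}$ vertices.

*Proof.* The tile system of Lemma 3 has $\sigma=2^{\mathrm{poly}(a)}$. The terms on the right of (1) are nonnegative. So the $n$th coefficient of (3) is nonzero exactly when there is an acyclic assembly with $n$ ordinary tiles.

The integral in (3) is over at most $2\sigma$ variables. Written over the denominator $(x\cdot y-1)(1-tF)^{\sigma+1}$, its integrand has numerator and denominator of degree $O(\sigma^2)$. By Theorem 1, if an acyclic assembly exists, then one exists with $n\le\sigma^{O(\sigma)}$. Lemmas 2 and 3 give the size bound.

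To decide the problem, test the integer $\sum_\theta a(\theta)$ for each $n$ up to this bound. By the proof of Lemma 4, it is obtained from $[t^n]\Psi$ by replacing $x^\alpha y^\alpha$ with $\alpha!$ and all other monomials with $0$. Expanding $F^{n-j}$ makes it a sum of signed quotients of factorials. The terms are indexed by $\Omega$ and at most $\sigma$ multiplicities, each at most $n$, so an index fits in exponential space.

The integer has at most doubly exponentially many bits. If nonzero, it is therefore nonzero modulo some prime greater than $n$ with exponentially many bits. Enumerating these primes and evaluating the sum modulo each takes exponential space. ∎

The size bound is optimal up to the polynomial.

**Theorem 3.** For each of these three problems and each $m\geq1$, there is a solvable instance of size polynomial in $m$, with $O(m)$ world vertices, in which the inspected graph needs at least $2^{2^m-1}$ vertices.

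*Proof.* By Lemma 1 it suffices to give a passive world. The *labels* are $L$, $R$ and the bits $(i,0),(i,1)$ for $1\le i\le m$. The initial state is $o$. With $\lambda$ ranging over labels, the moves are
$$o\xrightarrow{\rm top}\top,\quad o\xrightarrow{\rm tick}z,\quad z\xrightarrow{\rm tick}z,\quad z\xrightarrow{\lambda}\lambda,\quad\lambda\xrightarrow{\rm up}\lambda'.$$
We stipulate the following.

- $L$ and $R$ never occur together. Nor do opposite unprimed bits, or opposite primed bits.
- If $L$ or $R$ is present, the unprimed bits spell a complete number $j<2^m$, the *level*. If $j>0$, then $L'$ and $R'$ are present and the primed bits spell $j-1$.
- If $\top$ is present, then so is $L$, and the level is $2^m-1$.

Decrementing is a condition on adjacent bit positions, so these requirements have a conjunctive normal form of polynomial size.

A filter vertex of level $j>0$ has one `up`-predecessor containing $L$ and another containing $R$. Both have level $j-1$, since their bits reappear primed. Each vertex has at most one `up`-successor, so the number of vertices at least doubles with each step down in level. This gives the lower bound.

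For a solution, take a complete binary tree of height $2^m-1$, with `up` pointing toward the root. The root's `up` edge goes to a new vertex. Label each node with the bits of its height, and with $R$ if it is a right child and $L$ otherwise. Send `top` to the root. Let `tick` enter and traverse a cycle of *suppliers*, one per tree node. A supplier sends $\lambda$ to its own node if that node has label $\lambda$, and otherwise to any node that does. ∎

## 5 Searching for a plan that finishes in bounded time

Bounded plans must avoid every cycle of joint executions. Combined with the need for cover, this lets the world impose equations on the robot's memory.

**Theorem 4.** With one inspection, bounded SEEK-SELF is undecidable, even when the stipulation only keeps one secret. This remains so if plans may offer at most one action per vertex. Bounded SEEK-PAIR is also undecidable.

*Proof.* By Slobodskoi's theorem [25], no algorithm decides, given a finite group presentation and a word $\omega$, whether $\omega$ has a nontrivial image in some finite quotient. Let $g_1,\dots,g_\ell$ list the generators and their inverses. Let $\mathcal R$ be the set of relators, including every $g_jg_j^{-1}$. We may assume $\omega\notin\mathcal R\cup\{\epsilon\}$, where $\epsilon$ is the empty word.

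**The world.** The robot runs laps through *stations* $1,\dots,\ell$, a *junction* and a *gate*.

- Station $j$ has one action $a_j$, available nowhere else. For $j<\ell$, it leads through a passage, with observation `next`, to station $j+1$. Action $a_\ell$ leads to the junction.
- At the junction, observation $g_j$ is a *jump* to station $j$, and observation `gate` leads to the gate.
- At the gate, action `off` leads to the goal, a dead end. Action `on` leads through a passage, with observation `next`, to station $1$ and starts a new lap.

Besides the place, a world vertex records the word $\pi$ of jumps made in this lap, and a *status*. The status is *first* during the first lap. After that it is *pure* if all earlier laps were free of jumps, and *mixed* otherwise. The world starts at station $1$.

The *permitted* words are those in $\mathcal R\cup\{\epsilon\}$, together with $\omega$ when the status is first. At the junction, $g_j$ is possible if $\pi g_j$ is a prefix of a permitted word, and `gate` is possible if $\pi$ is permitted. Both gate actions are available, with two exceptions during the first lap: only `on` is available if $\pi=\epsilon$, and only `off` if $\pi=\omega$.

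A vertex at station $j$ is *innocent* if $\pi=g_j$ and its status is not mixed. The secret consists of all station vertices that are not innocent.

**From a finite quotient to a plan.** Suppose $\omega$ survives in a finite quotient. Let the group act on that quotient by right multiplication, and number the elements $1,\dots,n$ so that $1\cdot\omega=n\ne1$.

The plan remembers the place and an index $i$, initially $1$. A jump $g$ replaces $i$ by $i\cdot g$. At the gate, the plan takes `on` and increments $i$ if $i<n$, and takes `off` if $i=n$. This respects both exceptions. Relators fix the index, so the goal is reached within $n$ laps, each of bounded length.

To reach station $j$ with index $i$ innocently, run without jumps to the junction with index $i\cdot g_j^{-1}$, and then jump by $g_j$. Hence the secret is kept.

**From a plan to a finite quotient.** Let $P$ be any bounded solution. Follow it without jumps, taking `on` whenever it is offered. By boundedness there is a first lap $n$ in which `on` is not offered. For $i\le n$, let $c_{i,j}$, $J_i$ and $G_i$ be the plan vertices at station $j$, the junction and the gate in lap $i$.

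For fixed $j$, the vertices $c_{1,j},\dots,c_{n,j}$ are distinct. Indeed, $c_{i,j}=c_{i',j}$ with $i<i'$ would give $G_{n-(i'-i)}=G_n$, contrary to the choice of $n$.

Since $c_{i,j}$ offers $a_j$, its estimate contains only vertices at station $j$. One of them must be innocent. An innocent vertex at station $j$ is reached only by a jump-free execution followed by $g_j$. Thus $c_{i,j}=J_{i'}\cdot g_j$ for some $i'\le n$.

The $n$ vertices $J_{i'}\cdot g_j$ therefore include $n$ distinct vertices $c_{i,j}$. So there is a permutation $i\mapsto i\cdot g_j$ of $\{1,\dots,n\}$ with $J_i\cdot g_j=c_{i\cdot g_j,\,j}$. Whatever the world's status, a jump $g_j$ from $J_i$ brings the plan next to the junction vertex $J_{i\cdot g_j}$.

Suppose $i\cdot\rho<i$ for some $\rho\in\mathcal R$. From $J_i$, the world can make the jumps $\rho$ and proceed to $G_{i\cdot\rho}$, where `on` is offered. Jump-free laps then return the plan to $J_i$ with $\pi=\epsilon$. This can be repeated forever, contradicting boundedness. So $i\cdot\rho\ge i$ for all $i$, and a permutation with this property is the identity. The permutations thus satisfy every relator.

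Finally, $G_1$ must offer `on`, by the first exception, while $G_{1\cdot\omega}$ cannot, by the second. Hence $1\cdot\omega\ne1$, and $\omega$ survives in a finite quotient.

**A separate filter.** For SEEK-PAIR, use the same world, and let $h$ conflate `on` with `off` and nothing else. Stipulate that the secret is kept and that no estimate contains two different places. The plan constructed above, with its image under $h$ as the filter, is a solution.

Conversely, let $(P,I)$ be a bounded solution. Each visited filter vertex determines the place. At a gate it also determines the action, since `on` and `off` would lead to one filter vertex but different places. So $I$, offering the determined actions and terminating at the goal, is a plan with the same joint executions and estimates. It solves bounded SEEK-SELF. ∎

A proposed plan can be checked by a finite product construction. It follows that no computable function of the input bounds the memory needed to finish in bounded time while keeping a secret.

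## 6 An observer who inspects more than once

We first show that one stipulation can treat single and double inspections differently. In the *two-level* version of a SEEK problem, a stipulation $\Phi_1$ must hold under one inspection and a stipulation $\Phi_2$ under two.

**Lemma 5.** For each $k\ge2$, the two-level version of each problem, on worlds that start at an action vertex, reduces to the ordinary version with $k$ inspections.

*Proof.* Prefix the world with a passive prelude, using new events on which $h$ is the identity. The prelude emits and records $k-1$ arbitrary bits. It then emits `start` and enters a copy $W_b$ of $W$ indexed by the recorded string $b$. Write $\mathbf 0$ for the zero string and $\mathbf e=0\cdots01$. We stipulate:

1. a prelude vertex shares an estimate only with prelude vertices whose strings have the same length and the same last bit, if any;
2. an estimate contained in $W_{\mathbf 0}$ satisfies $\Phi_1$;
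3. if an estimate lies in $W_{\mathbf 0}\cup W_{\mathbf e}$ and meets $W_{\mathbf 0}$, then its part in $W_{\mathbf 0}$ satisfies $\Phi_2$.

Given a two-level solution, prefix it with vertices that remember only the position in the prelude and the last bit. An inspection then reveals at most one bit. An estimate after the prelude is the product of two sets: the old estimate for the inspections made after the prelude, and the strings that agree with the inspected bits. The premise of 2 requires $k-1$ inspected bits, which leaves one inspection. The premise of 3 requires at least $k-2$, which leaves at most two. So the stipulation holds.

Conversely, take a solution of the new instance, and restart it from the vertices reached on entering $W_{\mathbf 0}$. This preserves liveness and boundedness. Let $p_i$ be the filter vertex reached after $i$ zeros. By 1, an execution visits $p_i$ only during the prelude, and only if its $i$th bit is zero. Also by 1, no vertex visited by the restarted solution is visited during any prelude.

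For such vertices $q,q'$, the estimate for $(p_1,\dots,p_{k-1},q)$ is the restarted solution's $\mathcal W(q)$, placed in $W_{\mathbf 0}$. The estimate for $(p_1,\dots,p_{k-2},q,q')$ lies in $W_{\mathbf 0}\cup W_{\mathbf e}$, and its part in $W_{\mathbf 0}$ is the restarted solution's $\mathcal W(q,q')$. Now apply 2 and 3. ∎

**Theorem 5.** For each fixed $k\ge2$, SEEK-FILTER is undecidable under $k$ inspections. So are the live and bounded versions of SEEK-PAIR and SEEK-SELF.

*Proof.* The bounded versions follow from Theorem 4 and Lemma 5, with $\Phi_2$ identically true. The proof of Lemma 1 applies unchanged to two-level problems. It therefore remains to treat two-level SEEK-FILTER on passive worlds.

It is undecidable whether a finite set of dominoes, with horizontal and vertical matching rules, admits a doubly periodic tiling of the plane [26]. Replace each domino by four copies, carrying *parities* in $(\mathbb Z/2)^2$. Require a step right to add $(1,0)$ and a step up to add $(0,1)$. This preserves the existence of periodic tilings.

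For each nonempty subset $D$ of the dominoes we build an instance, and show that some instance is solvable exactly when a periodic tiling exists. The initial state is $z$. With $\delta$ ranging over $D$, the moves are
$$z\xrightarrow{\rm tick}z,\quad z\xrightarrow{\delta}[\delta],\quad
[\delta]\xrightarrow{r}[\delta r]\xrightarrow{u}[ru],\quad
[\delta]\xrightarrow{u}[\delta u]\xrightarrow{r}[ur].$$
The stipulation $\Phi_1$ requires that:

- $z$ occurs with no other state;
- at most one state of the form $[\delta]$ is present;
- $[\delta r]$ occurs only with some $[\delta']$ that may lie to the right of $\delta$;
- $[\delta u]$ occurs only with some $[\delta']$ that may lie above $\delta$.

The stipulation $\Phi_2$ is
$$[ru]\ \Rightarrow\ [ur]\vee\bigvee_{\delta\in D}[\delta u].$$

**From a filter to a tiling.** Call a filter vertex a *cell* if its estimate contains some $[\delta]$, which is then unique. Cells exist. By $\Phi_1$, the moves $r$ and $u$ map cells to cells and obey the matching rules.

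For a cell $c$ we have $[ru]\in\mathcal W(c,c\cdot ru)$. By $\Phi_2$, some execution passes through $c$ and ends at $c\cdot ru$ in state $[ur]$ or $[\delta u]$. It is not in state $z$ while at $c$, so its remaining moves are $\epsilon$, $r$, $u$ or $ur$. Only the last of these changes the parity by $(1,1)$. Hence $c\cdot ur=c\cdot ru$.

So $r$ and $u$ are commuting maps on a finite nonempty set. Choose $n\geq1$ such that $r^n$ and $u^n$ are idempotent, and put $c^*=c\cdot r^nu^n$. Both $r^n$ and $u^n$ fix $c^*$. The dominoes of the cells $c^*\cdot r^iu^j$ therefore form a doubly periodic tiling.

**From a tiling to a filter.** View a periodic tiling as a finite torus, and let $D$ be the set of dominoes it uses. The filter has the torus cells, with their $r$ and $u$ edges, and a `tick`-cycle of suppliers, one per cell. It starts at a supplier. A supplier sends $\delta$ to its own cell if that cell bears $\delta$, and otherwise to any cell that does. Then $\Phi_1$ holds.

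For $\Phi_2$, take an execution ending in $[ru]$ and consider the time of the first inspection. If it precedes the observation $r$, or is at the very end, then replacing $ru$ by $ur$ gives the same inspected vertices. So $[ur]$ is in the estimate.

Otherwise the first inspection falls between $r$ and $u$. Take an execution that enters the intermediate cell from its supplier and then moves by $u$. It gives the same inspected vertices and ends in some $[\delta u]$. So $\Phi_2$ holds in both cases. ∎

## 7 Conclusion

Once the inspected memory is an unknown, the model of [1] has a sharp boundary. Design is decidable against one inspection, so long as no time bound is demanded of the plan, although the smallest design may be doubly exponential. A second inspection makes it undecidable, and so does bounded termination, even for one secret kept from the robot's own memory.

The decision procedure is not practical, and we have not determined the exact complexity of the decidable cases. Our results also do not cover memories that are updated at random, or observers who know the time. Since the difficulty comes from the scarcity of cover in a deterministic memory, randomized updates seem the most promising route to usable designs.
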